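# Optimal peristaltic pumping and sheet swimming beyond traveling waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peristaltic pumps and swimming sheets are usually optimized under the assumption that the wall moves as a traveling wave. We remove this assumption and minimize the viscous power loss over smooth time-periodic motions of inextensible walls. The geometry is two dimensional and periodic, no pressure rise is imposed, and bending is not penalized. The walls have length $\ell>1$ per unit period and thickness at least $\delta$, which limits their curvature and self-approach. We show that every traveling wave requires a power bounded below independently of $\delta$, whereas the least power over general strokes tends to zero with $\delta$. For Taylor's sheet in Stokes flow, swimming at speed $U$, the least power is asymptotic to $8\pi\ell^2U^2/((\ell-1)^2|\ln\delta|)$. Nearly optimal strokes of the sheet keep almost all of the excess length in one small packet for most of the time. For a channel with given area and nonzero flux, at any fixed Reynolds number, the least power has exact order $1/|\ln\delta|$, provided the two walls slide past each other by at most a bounded distance. The lower bounds do not assume that the walls are graphs.

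## 1. Introduction

A flexible wall can move fluid by deforming periodically in time. The ureter and the roller pump work this way, and so does Taylor's model of a swimming micro-organism. In the classical theories [2,3] the deformation is a traveling wave. It is natural to ask which wave is best, and whether a wave is the best motion at all.

The first question has been studied numerically. Walker and Shelley [1] minimized the power loss of a two dimensional Navier–Stokes pump, at given flux and area, over general wave profiles. They found overhanging, asymmetric optima, and they listed the control of time-varying wall shapes among possible extensions. Bonnet, Liu and Veerapaneni [4] treated the Stokes problem with the wall speed adjusted so that material points move periodically; see [5] for the transport of particles. Montenegro-Johnson and Lauga [6] computed an optimal wave for Taylor's sheet, which is about 25% more efficient than the best sine wave.

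Results on the second question have favored waves. They are optimal for slender flagella in resistive force theory [7,8] and for small deformations of segmented crawlers [9]. We know of no earlier answer for large deformations of an inextensible wall with the full fluid equations.

In this paper, we show that in two dimensions traveling waves fall short of the optimum by an unbounded factor, and we determine how this factor grows. Consider a sheet with spatial period $L$, length $\ell$ per period and thickness $\delta$, in a Stokes fluid of viscosity $\mu$. Its least power per period at swimming speed $U$ is

$$
(8\pi+o(1))\Big(\frac{\ell}{\ell-L}\Big)^2\frac{\mu U^2}{\ln(L/\delta)}\qquad\text{as }\delta\to0 ,
$$

while every traveling wave needs at least a universal multiple of $\mu U^2$. For a pump we prove the same upper bound at every fixed Reynolds number, with $U$ the mean fluid speed. We prove a lower bound of the same order when the sliding between the walls is bounded. We do not identify the constant for the pump.

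The efficient stroke stores the excess length in a small packet of fine folds. The packet travels, but each fold stays attached to its own piece of wall and only closes and reopens. Away from the packet, wall and fluid translate almost rigidly together.

Two ingredients of this stroke are known. Narrow compression waves make geodesic distances vanish on diffeomorphism groups [11], including for the critical $H^{1/2}$ metric on the circle [12]. Related compression fronts appear in computed optimal strokes of extensible surfaces [10]. The use of corrugations to absorb length goes back to Nash and Kuiper [13]. What we add is the realization of such a wave by pure bending, down to close packing of the folds and with negligible extra dissipation, together with the lower bounds.

Section 2 gives the problem and the three theorems. Traveling waves are treated in Section 3, and the stroke is built in Section 4. Sections 5 and 6 contain the lower bounds for the sheet and the pump. Section 7 discusses what remains open.

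## 2. Fluid problem

We scale the spatial period and the viscosity to one and work on the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, with points $\mathbf x=(x,y)$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\operatorname{curl}\psi=(\partial_y\psi,-\partial_x\psi)$. Time averages are denoted $\langle\cdot\rangle$, and $\|\cdot\|$ is the $L^2$ norm. The constant $C$ may change from line to line.

### 2.1. Wall motion

**Definition 1** (*Stroke*). A stroke of length $\ell$ is a smooth map $X:\mathbb R^2\to\mathbb R^2$ such that $X(\cdot,t)$ is injective and, for some $T>0$,

$$
|\partial_sX|=1,\qquad X(s+\ell,t)=X(s,t)+\mathbf e_1,\qquad X(s,t+T)=X(s,t). \tag{1}
$$

It is a *traveling wave* if $X(s,t)=ct\,\mathbf e_1+Y(s-c\ell t)$ for some curve $Y$ and constant $c$.

The wall speed $c\ell$ in the wave frame is the one used in [4,6].

A *sheet* is one stroke with fluid on both sides. A *pump* is a pair of strokes $X^\pm$ with a common time period, whose images $\Gamma^\pm_t$ are disjoint and enclose a region $\Omega_t$ of constant area $A$. Here $\Gamma^+_t$ is the upper wall, and there is no fluid outside $\Omega_t$.

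A sheet or pump has *thickness at least* $\delta$ if, at all times, the two open discs of radius $\delta$ tangent at any wall point meet no wall. Equivalently, the walls have reach at least $\delta$ [14]. We always take $\delta<1/4$.

### 2.2. Governing equations in lab frame

For a pump, with $Re\ge0$,

$$
Re\,(\partial_t\mathbf u+(\mathbf u\cdot\nabla)\mathbf u)-\Delta\mathbf u+\nabla p=\mathbf 0,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega_t,\qquad \mathbf u=\partial_tX^\pm\quad\text{on }\Gamma^\pm_t. \tag{2}
$$

The pressure is periodic in $x$, as in [1]. A *flow* is a time-periodic weak solution of (2) in the energy class.

For a sheet we take $Re=0$. Then $\mathbf u(\cdot,t)$ minimizes $\|\nabla\mathbf u\|$ among divergence free fields on the cylinder that equal $\partial_tX$ on the wall. The horizontal mean of $u_1$ is a constant $u^+_\infty(t)$ above the wall and a constant $u_\infty^-(t)$ below it.

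### 2.3. Relevant quantities

Let $D(\mathbf u)=\nabla\mathbf u+(\nabla\mathbf u)^\dagger$. The power loss, the flux of a pump and the swimming velocity of a sheet are

$$
J=\Big\langle\frac12\int_{\text{fluid}}|D(\mathbf u)|^2\Big\rangle,\qquad Q=\Big\langle\int_{\Omega_t}u_1\Big\rangle,\qquad U=-\frac12\langle u^+_\infty+u^-_\infty\rangle .
$$

By periodicity, $J$ is also the mean power supplied by the walls. A divergence free field with vorticity $\omega$ satisfies

$$
\tfrac12|D(\mathbf u)|^2=|\nabla\mathbf u|^2-2\det\nabla\mathbf u,\qquad \omega^2=|\nabla\mathbf u|^2+2\det\nabla\mathbf u. \tag{3}
$$

On the whole cylinder the determinant integrates to zero, so $J=\langle\|\nabla\mathbf u\|^2\rangle$ for a sheet.

### 2.4. The minimization problem

Fix $\ell>1$ and $C_U\ne0$. Let $J^{\rm sheet}_\delta$ be the infimum of $J$ over sheets of length $\ell$ and thickness at least $\delta$ with $U=C_U$.

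Fix also $A>0$, $C_Q\neq0$, $Re\ge0$ and $S\ge0$. Let $J^{\rm pump}_\delta$ be the infimum of $J$ over pumps, and their flows, with area $A$, both wall lengths $\ell$, thickness at least $\delta$, flux $Q=C_Q$, and

$$
|X_1^+(0,t)-X_1^-(0,t)|\le S\quad\text{for all }t. \tag{4}
$$

Condition (4) bounds the sliding of one wall past the other. The time period is free in both problems.

**Theorem 1** (*Traveling waves*).

(a) *There is $c_A>0$, depending only on $A$, such that $J\ge c_AQ^2$ for every pump of area $A$ whose walls are traveling waves of a common speed. The shapes, the two lengths and $Re$ are arbitrary.*

(b) *There is an absolute constant $c_0>0$ such that $J\ge c_0U^2$ for every sheet that is a traveling wave.*

**Theorem 2** (*Sheets*). *We have*

$$
\lim_{\delta\to0}|\ln\delta|\,J_\delta^{\rm sheet}=8\pi\Big(\frac{\ell}{\ell-1}\Big)^2C_U^2 . \tag{5}
$$

*Consider any family of admissible sheets for which $|\ln\delta|J$ tends to this limit, and fix $0<\beta<1/2$. Let $M_\delta(t)$ be the largest length of wall contained in a disc of radius $\delta^\beta$. Then $\langle|M_\delta-(\ell-1)|\rangle\to0$.*

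**Theorem 3** (*Pumps*). *There is $c_1>0$, depending only on $A$, $\ell$ and $S$, such that for every fixed $Re\ge0$,*

$$
c_1C_Q^2\le\liminf_{\delta\to0}|\ln\delta|\,J^{\rm pump}_\delta\le\limsup_{\delta\to0}|\ln\delta|\,J^{\rm pump}_\delta\le8\pi\Big(\frac{\ell}{\ell-1}\Big)^2\frac{C_Q^2}{A^2}. \tag{6}
$$

*The upper bound is obtained with mirror-symmetric pumps whose walls converge uniformly to straight lines. Each of these pumps has a unique flow, which attracts all solutions of (2).*

## 3. Power loss of traveling waves

**Proof of Theorem 1.** By reflection we may take $c\ge0$. Fix a time, and put $\tilde{\mathbf u}=\mathbf u-c\mathbf e_1$ and $E^2=\frac12\|D(\mathbf u)\|^2$. The walls are streamlines of $\tilde{\mathbf u}$, so $\tilde{\mathbf u}=\operatorname{curl}\psi$ with $\psi$ periodic.

(a) Here $C$ depends only on $A$. The isoperimetric inequality on the cylinder and Cheeger's inequality give $\|f\|\le C\|\nabla f\|$ for $f\in H_0^1(\Omega_t)$.

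Let $\ell^\pm\ge1$ be the wall lengths. On the walls, $\tilde{\mathbf u}=-w^\pm\partial_sX^\pm$ with $w^\pm=c\ell^\pm$. Each wall contributes to $\int\det\nabla\tilde{\mathbf u}$ a multiple of its total turning, which is zero for an embedded periodic curve. So (3) gives $\|\nabla\tilde{\mathbf u}\|=\|\Delta\psi\|=E$.

Normalize $\psi=0$ on $\Gamma^-$. Then $\psi=q:=\int\tilde u_1$ on $\Gamma^+$, and the instantaneous flux is $Q(t)=cA+q$. Green's formulas give

$$
\int\Delta\psi=(w^--w^+)(\ell^++\ell^-),\qquad w^+\ell^+Q(t)=(w^+)^2A-\|\tilde{\mathbf u}\|^2-\int\psi\Delta\psi . \tag{7}
$$

The first identity yields $|w^+-w^-|\le CE$. The distance from $|\tilde{\mathbf u}|$ to the interval between $w^-$ and $w^+$ belongs to $H^1_0$. Hence $\big\||\tilde{\mathbf u}|-w^+\big\|\le CE$.

In the same way, the distance from $\psi$ to the interval between $0$ and $q$ belongs to $H_0^1$. Hence $|q|+\|\psi\|\le C\|\tilde{\mathbf u}\|\le C(w^++E)$. Using $Q(t)=cA+q$ and the second identity in (7), we get

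$$
|Q(t)|\le C(w^++E),\qquad w^+|Q(t)|\le CE(w^++E).
$$

Use the first bound if $w^+\le E$ and the second otherwise. This gives $|Q(t)|\le CE$, and averaging proves (a).

(b) Let $y_0$ be the greatest height of the wall. In the band $|y-y_0|<1$, the function $|\tilde{\mathbf u}|-c\ell$ vanishes on a connected set of diameter at least $1/2$. Such a set has capacity bounded below, so Poincaré's inequality holds with an absolute constant. The horizontal mean of $\tilde{\mathbf u}$ above the wall is $(u_\infty^+-c)\mathbf e_1$. It follows that $\big||u^+_\infty-c|-c\ell\big|\le CE$. Thus, for one choice of sign,

$$
u^+_\infty=c(1\mp\ell)+O(E).
$$

Now integrate the vorticity between the wall and the line $y=y_0$. This region has area at most $\ell/2$, so $|u_\infty^++c(\ell^2-1)|\le\sqrt\ell\,E$. Combining the two relations gives $c\ell(\ell\mp1)\le C\sqrt\ell\,E$, and therefore $|u^+_\infty|\le CE$. The same holds for $u_\infty^-$. □

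## 4. Construction of the stroke

Fix $\phi_0\in(1/\ell,1)$ and $r_*\in(0,1/4]$, and put $b=\ell\phi_0-1>0$. Constants in this section may depend on these numbers and on $\ell$.

**Proposition 1.** *For all large $\Lambda$ there is a stroke $X$ of length $\ell$, with $T=1$ and thickness at least $e^{-2\Lambda}\Lambda^{-C}$. It lies in $|y|\le e^{-\Lambda}$, encloses zero signed area with the axis, and satisfies $X(-s,-t)=-X(s,t)$.*

*There is also a smooth divergence free field $\mathbf V$ on the cylinder, of period one in time, with $\mathbf V=\partial_tX$ on the wall and $\mathbf V=-b\,\mathbf e_1$ for $|y|\ge r_*$. Uniformly in $t$,*

$$
\|\mathbf V\|_{L^\infty}\le C,\qquad\|\nabla\mathbf V\|^2+\|\nabla_{\mathbf x,t}\mathbf V\|_{L^{3/2}}\le\frac C\Lambda, \tag{8}
$$

*and on each side of the wall*

$$
\frac12\int|D(\mathbf V)|^2=(2\pi+o(1))\frac{\ell^2\phi_0^2}{\Lambda}. \tag{9}
$$

The proof occupies Sections 4.1–4.3. There, $f\lesssim g$ means $|f|\le C\Lambda^Cg$. We fix an even smooth function $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

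### 4.1. A compression wave on a flat wall

Put $\eta=r_*e^{-\Lambda}$. Choose a smooth nondecreasing $G$ with $G=0$ on $(-\infty,0]$ and $G=1$ on $[\Lambda,\infty)$. We require $G'=1/(\Lambda-1)$ on $[1,\Lambda-1]$ and $|G^{(k)}|\le C_k/\Lambda$ for $k\ge1$. Define

$$
\phi(r)=\phi_0\,e^{-k_0\zeta(r/\eta)}\big[\Lambda^{-3}+(1-\Lambda^{-3})\,G(\ln(r/\eta))\big].
$$

We write $\bar\phi(x)$ for the 1-periodic extension of $\phi(|x|)$ from $|x|\le\frac12$. It will be the horizontal extent of the wall per unit of material length. The number $k_0>0$ is chosen so that

$$
\int_0^1\frac{dx}{\bar\phi(x)}=\ell . \tag{10}
$$

This is possible for large $\Lambda$. Indeed, at $k_0=0$ the integral tends to $1/\phi_0<\ell$ as $\Lambda\to\infty$, and it increases to infinity with $k_0$.

Since $\bar\phi$ takes its minimum on all of $|x|\le\eta/2$, equation (10) gives $\min\phi\ge\eta/\ell$. Hence $k_0\le C\Lambda$. Differentiating, we obtain

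$$
r|\phi'|+r^2|\phi''|\le C/\Lambda,\qquad \phi^{(k)}\lesssim\phi\,(\eta+r)^{-k}. \tag{11}
$$

For $|x-t|\le\frac12$, and periodically elsewhere, set

$$
\hat y=y\,(1-\zeta(y/\eta)),\quad r=\sqrt{(x-t)^2+\hat y^2},\quad \psi_0=y\,(1-\ell\phi(r)),\quad\mathbf V_0=\operatorname{curl}\psi_0 .
$$

This is a truncated Stokeslet. Using $\hat y$ in place of $y$ makes $\psi_0$ exactly linear in $y$ for $|y|\le\eta/2$, which is needed in Section 4.3. By (11),

$$
|\nabla_{\mathbf x,t}\mathbf V_0|\le\frac{C}{\Lambda(\eta+|\mathbf x-t\mathbf e_1|)}. \tag{12}
$$

In particular, the band $|y|\le\eta$ contributes $O(\Lambda^{-2})$ to the dissipation, whether we use $\hat y$ or $y$. The field $\mathbf V_0+b\mathbf e_1$ has compact support. So (3) and polar coordinates give

$$
\frac12\int|D(\mathbf V_0)|^2=\pi\ell^2\int_0^\infty(r\phi''+3\phi')^2r\,dr+O(\Lambda^{-2})=(4\pi+o(1))\frac{\ell^2\phi_0^2}{\Lambda}. \tag{13}
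$$

By symmetry, each half of the cylinder carries half of this amount.

Let $g'=\bar\phi(g)$ with $g(0)=0$. Then $g$ is odd, and $g(s+\ell)=g(s)+1$ by (10). The function $\xi(s,t)=t+g(s-\ell t)$ has period one in $t$ and satisfies

$$
\partial_s\xi=\bar\phi(\xi-t),\qquad\partial_t\xi\,\mathbf e_1=\mathbf V_0(\xi,0,t).
$$

Thus $\xi$ describes a compressible flat wall that moves with $\mathbf V_0$.

### 4.2. Folding the wall

Choose a smooth simple curve $\gamma$ from $(0,0)$ to $(1,0)$, parameterized by arc-length, with the following properties:

- Its first coordinate is nondecreasing, and it follows the axis near both ends.
- It is symmetric about the point $(\frac12,0)$.
- It contains three vertical segments at distinct abscissae. They are traversed upward, downward and upward, and the second passes through $(\frac12,0)$.
- Its length $\ell_0$ is less than $1/\phi_0$.

The last property holds if the non-flat part is small enough.

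Take $\varepsilon\in[\frac12\eta\Lambda^{-N},\eta\Lambda^{-N}]$ with $\ell/\varepsilon$ an integer. The exponent $N$ is large and will be fixed below; the powers of $\Lambda$ implicit in $\lesssim$ do not depend on it. Put

$$
x_j(t)=\xi(j\varepsilon,t),\qquad w_j=x_{j+1}-x_j\le\phi_0\varepsilon .
$$

For $0<w\le\phi_0\varepsilon$, let $H=(\varepsilon-\ell_0w)/4>0$. Lengthen the three vertical segments of $w\gamma$ by $H$, $2H$ and $H$. The result is a curve $F(\sigma,w)$ from $(0,0)$ to $(w,0)$, parameterized by arc-length $\sigma\in[0,\varepsilon]$.

On the inserted segments, $F$ is affine in $(\sigma,w)$. Elsewhere it equals $kH\mathbf e_2+w\gamma((\sigma-k'H)/w)$, with $(k,k')=(0,0),(1,1),(-1,3),(0,4)$ in turn. These formulas agree on the vertical segments, so $F$ is smooth and

$$
|\partial^k_{\sigma,w}F|\le C_kw^{1-k}\quad(k\ge1),\qquad F(\varepsilon-\sigma,w)=w\mathbf e_1-F(\sigma,w). \tag{14}
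$$

Define the stroke on the $j$th cell by

$$
X(j\varepsilon+\sigma,t)=x_j(t)\mathbf e_1+F(\sigma,w_j(t)).
$$

It is smooth across the nodes, where the wall is flat, and it satisfies (1) exactly. It lies in $|y|\le\varepsilon/4$. The zero signed area and the symmetry in Proposition 1 follow from (14) and the oddness of $g$.

In the $j$th cell we abbreviate $w=w_j$, $\phi=\bar\phi(x_j-t)$ and $\varrho=\eta+\operatorname{dist}(x_j-t,\mathbb Z)$. For large $N$, (11) shows that $\bar\phi$ varies by at most a factor of two over a distance $10\varepsilon$. So $w$ is comparable to $\varepsilon\phi$ and to the neighboring widths. Since $\partial_t^k\partial_s\xi=(-\ell\bar\phi\,\partial_x)^k\bar\phi$, we have

$$
\partial_t^kw\lesssim w(\phi/\varrho)^k,\qquad\partial^k_{s,t}X\lesssim w^{1-k}\qquad(k\ge1). \tag{15}
$$

The curvature in the cell is at most $C/w$. The abscissa is monotone, and the lengthened segments are a fixed multiple of $w$ apart. Hence a disc of radius a small fixed multiple of $w$, centered on the cell, meets the wall in a single arc, whatever the value of $H$.

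Put $\hat w=\varepsilon\,\partial_s\xi$. It follows that, for a fixed small $\kappa>0$, the tangent discs of radius $2\kappa\hat w(s,t)$ at $X(s,t)$ miss the wall. The thickness is therefore at least $2\kappa\varepsilon\eta/\ell$, which has the claimed size once $N$ is fixed.

### 4.3. Enforcing the boundary condition

Let $\tau=\partial_sX$ and $\mathbf n=i\tau$. We must correct the mismatch $\mathbf W=\partial_tX-\mathbf V_0(X)$. Near the $j$th cell, put

$$
\chi_j=\psi_0-\dot x_j\,y=\ell y\,\big(\bar\phi(x_j-t)-\bar\phi(x-t)\big).
$$

For $|x-x_j|\le3w$ and $|y|\le\varepsilon$, estimate (11) and $\varepsilon\phi\le Cw$ give

$$
\partial^k_{\mathbf x,t}\chi_j\lesssim w^{2-k}/\varrho\qquad(0\le k\le3). \tag{16}
$$

On the cell, $\mathbf W=\dot w\,\partial_wF-\operatorname{curl}\chi_j(X)$. Define

$$
a_0=-\dot w\int_0^\sigma\partial_wF\cdot\mathbf n\,d\sigma'-\chi_j(X),\qquad a_1=\mathbf W\cdot\tau .
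$$

Then $\partial_sa_0=-\mathbf W\cdot\mathbf n$. By the symmetry in (14), the integral over a whole cell equals $\frac12\int\mathbf e_1\cdot\mathbf n=0$. So $a_0$ vanishes at every node and is a smooth periodic function on the whole wall.

The derivatives of order $k\ge0$ of the integral with respect to $(\sigma,w)$ are at most $C\varepsilon w^{-k}$. Combining this with (15) and (16), we get

$$
\partial_{s,t}^ka_0\lesssim w^{2-k}/\varrho,\qquad\partial_{s,t}^ka_1\lesssim w^{1-k}/\varrho\qquad(0\le k\le2). \tag{17}
$$

In the tubular coordinates $\mathbf x=X(s,t)+n\,\mathbf n(s,t)$, set

$$
\psi_1=(a_0+n\,a_1)\,\zeta\Big(\frac{n}{\kappa\hat w}\Big),\qquad\mathbf V_1=\operatorname{curl}\psi_1,
$$

and extend by zero. Then $\mathbf V_1=\mathbf W$ on the wall.

The coordinate map has Jacobian at least $\frac12$ on the support of $\psi_1$. By (15), the derivatives of order $k=1,2$ of $(s,n)$ with respect to $(\mathbf x,t)$ are $\lesssim w^{1-k}$. The same bound holds for the derivatives of $\hat w$. Hence (17) gives

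$$
\mathbf V_1\lesssim\varepsilon/\eta,\qquad\nabla_{\mathbf x,t}\mathbf V_1\lesssim1/\varrho .
$$

Since $\mathbf V_1$ is supported in $|y|\le\varepsilon$,

$$
\|\nabla_{\mathbf x,t}\mathbf V_1\|^2\lesssim\varepsilon\int_{\mathbb R}\frac{dx}{(\eta+|x|)^2}\le2\Lambda^{-N}.
$$

Fix $N$ so large that $\|\mathbf V_1\|_{L^\infty}+\|\nabla_{\mathbf x,t}\mathbf V_1\|\le1/\Lambda$. Then $\mathbf V=\mathbf V_0+\mathbf V_1$ satisfies (8) and (9), by (12) and (13). This proves Proposition 1. □

### 4.4. Solving the fluid equations

**Proof of the upper bound in Theorem 2.** Use the stroke of Proposition 1 as a sheet. By minimality, $\|\nabla\mathbf u\|\le\|\nabla\mathbf V\|$, so

$$
J\le(4\pi+o(1))\,\ell^2\phi_0^2/\Lambda .
$$

The difference $\mathbf u-\mathbf V$ vanishes on the wall. Integrating it along vertical lines gives $u^\pm_\infty=-b+O(\Lambda^{-1/2})$. Thus $U\to b$. The symmetry of $X$ also gives $\langle u^+_\infty\rangle=\langle u^-_\infty\rangle$, so both sides see the same swimming speed.

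Rescale time so that $U=C_U$. Given $\delta$, choose $\Lambda$ so that the thickness bound $e^{-2\Lambda}\Lambda^{-C}$ equals $\delta$. Then $2\Lambda/|\ln\delta|\to1$, and

$$
\limsup_{\delta\to0}|\ln\delta|\,J^{\rm sheet}_\delta\le8\pi\Big(\frac{\ell\phi_0}{\ell\phi_0-1}\Big)^2C_U^2 .
$$

Finally, let $\phi_0\to1$. □

For the pump we use the standard theory of the two dimensional Navier–Stokes equations in smoothly moving domains [15,16]. Suppose the wall velocity has a smooth divergence free extension. Then the initial value problem has a unique global weak solution, which obeys the energy identity and depends continuously on the initial value and on $Re>0$. The proof uses an area preserving change of variables and Galerkin's method, and it is the same on the cylinder.

**Proof of the upper bound in Theorem 3.** Take $r_*=\frac14\min(1,A)$. Use $X$ as the lower wall, and reflect $X$ and $\mathbf V$ in the line $y=A/2$. This gives a pump of area $A$ that satisfies (4) with $S=0$.

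Let $Re$ range over a bounded interval and write $\mathbf u=\mathbf V+\mathbf v$. Then $\mathbf v$ vanishes on the walls, and

$$
\frac{Re}2\frac d{dt}\|\mathbf v\|^2+\|\nabla\mathbf v\|^2+\frac12\int D(\mathbf V):D(\mathbf v)=-Re\,\mathcal N, \tag{18}
$$

where

$$
\mathcal N=\int\big(\partial_t\mathbf V+(\mathbf V\cdot\nabla)\mathbf V+(\mathbf v\cdot\nabla)\mathbf V\big)\cdot\mathbf v .
$$

Extend $\mathbf v$ by zero to a fixed band, so that the Poincaré and Sobolev constants do not depend on $\Lambda$. By (8),

$$
|\mathcal N|\le C\Lambda^{-1}\|\nabla\mathbf v\|+C\Lambda^{-1/2}\|\nabla\mathbf v\|^2 .
$$

For large $\Lambda$ this yields

$$
Re\,\frac d{dt}\|\mathbf v\|^2+\|\nabla\mathbf v\|^2\le C/\Lambda. \tag{19}
$$

Suppose $Re>0$. By (19), a ball $\|\mathbf v\|^2\le C'/\Lambda$ is invariant and absorbs every solution. Solutions starting in it satisfy $\int_0^1\|\nabla\mathbf u\|^2\,dt\le C/\Lambda$. For the difference $\mathbf z$ of two such solutions, Ladyzhenskaya's inequality gives

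$$
Re\,\frac d{dt}\|\mathbf z\|^2\le\big(-C^{-1}+C\,Re^2\|\nabla\mathbf u\|^2\big)\|\mathbf z\|^2 .
$$

So the time-one map is a contraction of the ball. There is therefore a unique flow. It attracts all solutions and depends continuously on $Re$. For $Re=0$ the flow is the unique Stokes solution.

In either case, averaging (19) gives $\langle\|\nabla\mathbf v\|^2\rangle\le C/\Lambda$. Averaging (18) then gives

$$
J=\big\langle\tfrac12\|D(\mathbf V)\|^2-\|\nabla\mathbf v\|^2-2Re\,\mathcal N\big\rangle\le(4\pi+o(1))\frac{\ell^2\phi_0^2}\Lambda .
$$

By (8) and Poincaré's inequality, $Q=-Ab+O(\Lambda^{-1/2})$.

Running the stroke $c$ times faster replaces $Re$ by $c\,Re$ in this analysis. It also multiplies $Q$ by $c$ and $J$ by $c^2$. By continuity, some $c=|C_Q|/(Ab)+o(1)$ gives $|Q|=|C_Q|$ exactly, and a reflection in $x$ fixes the sign. Choose $\Lambda$ as for the sheet and let $\phi_0\to1$. □

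## 5. Lower bound for the sheet

In this section $C$ depends only on $\ell$. Let $\nu$ be arc-length measure on one period of the wall at time $t$.

**Lemma 1.** *We can write $\nu=\nu_0+\nu_1$, with nonnegative measures of masses $1$ and $\ell-1$, such that for every disc $B_r$ of radius $r<\frac12$,*

$$
\nu_0(B_r)\le2r,\qquad\nu_1(B_r)\le2\pi\max(r,r^2/\delta).
$$

**Proof.** Let $\nu_0$ be the image of $dx$ under the map sending $x$ to the lowest wall point with that abscissa. Projection does not increase length, so $\nu_0\le\nu$. The first bound is immediate.

For the second, put $r'=\min(r,\delta)$. The normal segments of half-length $r'$ based in $B_r$ are disjoint. They fill an area $2r'\nu(B_r)$ inside $B_{2r}$. □

**Proof of Theorem 2, concluded.** Let $\nu_*$ be a smooth probability density that depends only on $y$. We place half of its mass above the wall and half below, all within distance $\ell+1$ of the wall. The measure $f=\nu-\ell\nu_*$ has total mass zero. Since material points move periodically,

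$$
\ell U=\Big\langle\int u_1\,df\Big\rangle .
$$

Let $\mathbf h$ be the Stokes flow on the whole cylinder driven by the force $f\mathbf e_1$. Then

$$
\int u_1\,df=\int\nabla\mathbf u:\nabla\mathbf h,\qquad \|\nabla\mathbf h\|^2=\mathcal E(t):=\iint K(\mathbf x-\mathbf x')\,df\,df .
$$

Here $K$ is the horizontal component of the periodic Stokeslet [17]:

$$
K=-\frac1{8\pi}(1+y\,\partial_y)\ln(\cosh2\pi y-\cos2\pi x).
$$

On bounded parts of the cylinder, $K=\frac1{4\pi}\ln^+(1/|\mathbf x|)+O(1)$. By the Cauchy–Schwarz inequality,

$$
\ell^2U^2\le J\,\langle\mathcal E\rangle. \tag{20}
$$

The potentials of $\nu_0$ and $\nu_*$ are bounded on the support of $f$. So only the interaction of $\nu_1$ with itself can be large. For $0<\beta<\frac12$ we have

$$
\ln^+\frac1r\le\beta|\ln\delta|+\big(\tfrac12-\beta\big)|\ln\delta|\,\mathbf 1_{\{r<\delta^\beta\}}+\ln^+\frac{\sqrt\delta}r .
$$

By Lemma 1, the $\nu_1$-integral of the last term is $\int_0^{\sqrt\delta}\nu_1(B_r)\,dr/r\le C$. Let $M(t)\le\ell-1$ be the supremum of $\nu_1$ over discs of radius $\delta^\beta$. Then

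$$
4\pi\mathcal E(t)\le(\ell-1)\Big[\beta(\ell-1)+\big(\tfrac12-\beta\big)M(t)\Big]|\ln\delta|+C. \tag{21}
$$

In particular, every sheet of length $\ell$ and thickness at least $\delta$ satisfies

$$
J\ge\frac{8\pi\ell^2U^2}{(\ell-1)^2|\ln\delta|+C}.
$$

Together with Section 4.4, this proves (5).

If a family attains the limit in (5), then (20) and (21) force $\langle M\rangle\to\ell-1$. The last assertion follows because $M\le\ell-1$ and $M\le M_\delta\le M+2\delta^\beta$. □

## 6. Lower bound for the pump

The argument of Section 5 does not apply to a pump. With no fluid outside, a chamber attached by a thin stalk can move at very little cost, so Korn's constant for $\Omega_t$ is not under control. We instead construct a function $m$ that records, for each fluid point, how much of the surrounding wall lies ahead of two marked material points. The flux is then estimated by the material derivative of $m$.

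In this section $C$ depends only on $A$ and $\ell$. We work in the plane, with the channel extended periodically, and $\|D(\mathbf u)\|$ is taken over one period. The momentum equation is not used.

### 6.1. Preliminary estimates

A rigid velocity has the form $R(z)=a+i\varpi z$, with $a\in\mathbb C$ and $\varpi\in\mathbb R$. For a disc $B$ of radius $r$, let $R_B$ be the $L^2(B)$ projection of $\mathbf u$ onto rigid velocities. Korn's inequality [18] states that

$$
\|\nabla(\mathbf u-R_B)\|_{L^2(B)}+r^{-1}\|\mathbf u-R_B\|_{L^2(B)}\le C\|D(\mathbf u)\|_{L^2(B)}. \tag{22}
$$

Choose $h\in[\delta/200,\delta/100]$ with $\ell/h$ an integer. The following lemma, proved in Appendix A, replaces the walls by polygons.

**Lemma 2.** *There is a closed polygonal strip $P_t$, periodic in space and time, with smoothly moving vertices $z^\pm_j(t)$ within $3h$ of $X^\pm(jh,t)$. It contains the channel, and its boundary lies at distance between $h$ and $3h$ from the channel.*

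*The velocity extends to the $10h$-neighborhood $\Omega^*_t$ of the channel, with $\|D(\mathbf u)\|$ increased by at most a factor $C$. If $q\in\partial P_t$ divides an edge in a fixed ratio, then*

$$
|\dot q-R_{B(q,6h)}(q)|\le C\|D(\mathbf u)\|_{L^2(B(q,6h))}. \tag{23}
$$

Fix a time and a point $\mathbf x$ of the channel. Write

$$
d=\operatorname{dist}(\mathbf x,\partial P),\qquad R_{\mathbf x}=R_{B(\mathbf x,d)},\qquad e(\mathbf x)=\|D(\mathbf u)\|_{L^2(\Omega^*\cap B(\mathbf x,8d))}.
$$

The channel has height at most $A+\ell$, so $h\le d\le C$.

We call $q\in\partial P$ *accessible* if it is joined to $\mathbf x$ by a path in $P\cap B(\mathbf x,2d)$ on which $\operatorname{dist}(z,\partial P)\ge|z-q|/18$. This is a John condition; see [19] for accessible boundaries in general.

**Lemma 3.** *If $q$ is accessible, then $|\dot q-R_{\mathbf x}(q)|\le C|\ln\delta|^{1/2}e(\mathbf x)$.*

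**Proof.** Cover $\{h\le|z-q|\le4d\}$ by discs $B(z_i,|z_i-q|/160)$, with a bounded number in each dyadic annulus. Follow the path until it first comes within $h$ of $q$. From the discs that meet this portion, extract a chain without repetitions that joins its ends. Double their radii; by accessibility, the doubled discs lie in $P$. Add $B(\mathbf x,d)$ at the start and $B(q,6h)$ at the end.

Consecutive discs $B,B'$ have comparable radii and overlap in a disc of comparable radius. They lie within a bounded number of radii of $q$. So (22) gives

$$
|R_B(q)-R_{B'}(q)|\le C\|D(\mathbf u)\|_{L^2(B\cup B')}.
$$

There are at most $C|\ln\delta|$ discs, and they have bounded overlap. Sum these estimates, use the Cauchy–Schwarz inequality, and add (23). □

### 6.2. A weighted path length

We use the following standard facts about a simply connected polygon [20,21]. Each $z\in P$ is joined to $\mathbf x$ by a unique shortest path $\gamma_z$. It is a simple polygonal line whose corners are vertices of $P$. Every locally shortest path is shortest. By uniqueness, $\gamma_z$ depends continuously on $z$, $\mathbf x$ and the vertices, and two paths from $\mathbf x$ that separate never meet again.

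Let $\hat P$ be the universal cover of $P\setminus\{\mathbf x\}$. A point of $\hat P$ is a point $z$ together with a real value $\theta_0$ for the initial angle of $\gamma_z$. Continue this to a real direction angle $\theta$ along the path, with jumps in $(-\pi,\pi)$.

Order $\partial\hat P$ counterclockwise, passing through the two ends of the strip. Since shortest paths do not cross, we have:

**(O)** *Let $q,q'\in\partial\hat P$. Then $q'>q$ if $\gamma_{q'}$ branches from $\gamma_q$ at a larger angle $\theta$, possibly at the start. The same holds if $\gamma_q$ passes through $q'$ with the boundary on its left.*

Put $\lambda=1/50$. For $z\in\hat P$ and $p\in\partial\hat P$, define

$$
\mathcal L(z)=\int_{\gamma_z}e^{\lambda\theta}\,ds,\qquad\alpha(p)=\frac1\lambda\ln\inf_{q\ge p}\mathcal L(q). \tag{24}
$$

The function $\mathcal L$ is continuous. The function $\alpha$ is nondecreasing, and it increases by $2\pi$ when $p$ moves to the next sheet of the cover.

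**Lemma 4.** *The infimum in (24) is attained. For every minimizer $q$, the path $\gamma_q$ has no left turns and lies in $B(\mathbf x,2d)$. Its corners and its endpoint are accessible.*

**Proof.** *Step 1: reduction.* If $\gamma_q$ has a left turn, the first such corner is a strictly better competitor, by (O). Also, a nearest boundary point to $\mathbf x$ has a lift with angle in $(\theta_0,\theta_0+2\pi]$, and this lift is larger than $q$. So we need only consider points $q$ such that $\gamma_q$ has no left turns and

$$
de^{\lambda\theta_0}\le\mathcal L(q)\le de^{\lambda(\theta_0+2\pi)}. \tag{25}
$$

The left inequality holds because the first segment has length at least $d$. Every minimizer is of this kind.

Let $p_0=\mathbf x,p_1,\dots,p_n=q$ be the vertices of $\gamma_q$, and let $\theta_0>\dots>\theta_{n-1}$ be the angles of its segments. A *supporting pair* $(z,\theta)$ is either a point of the $j$th segment with $\theta=\theta_j$, or a corner $p_j$ with $\theta\in[\theta_j,\theta_{j-1}]$. Define

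$$
\rho(z,\theta)=e^{-\lambda\theta}\big(\mathcal L(q)-\mathcal L(z)\big).
$$

*Step 2: the rest of the path stays close.* Let $z'$ come after $z$ on the path, and take $r<\min(|z'-z|,|\mathbf x-z|)$. The piece of $\gamma_q$ through $z$ in $B(z,r)$ is a simple crosscut of that disc. Close it by an arc of the circle. The theorem of turning tangents then shows that the crosscut turns by at most $2\pi$. Its part after $z$ has length at least $r$, so

$$
\min(|z'-z|,|\mathbf x-z|)\le e^{2\pi\lambda}\rho(z,\theta). \tag{26}
$$

Let $z_*$ be the point of the first segment at distance $d$ from $\mathbf x$. By (25),

$$
e^{2\pi\lambda}\rho(z_*,\theta_0)\le e^{2\pi\lambda}(e^{2\pi\lambda}-1)\,d<d/6 .
$$

By (26), the path after $z_*$ stays in $B(z_*,d/6)$. Thus $\gamma_q\subset B(\mathbf x,7d/6)$. Together with (25), this confines minimizing sequences to a compact set, so the infimum is attained.

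For $z$ at or after $z_*$, the minimum in (26) is $|z'-z|$. For $z$ before $z_*$, we have $\rho(z,\theta_0)=|z-z_*|+\rho(z_*,\theta_0)$. In both cases,

$$
|z'-z|\le2\hat\rho(z,\theta),\qquad\hat\rho:=\min(\rho,d). \tag{27}
$$

*Step 3: free sectors.* Now let $q$ be a minimizer. We claim that, for each supporting pair, the sector

$$
\{z+re^{i\vartheta}:\ 0<r<\rho/2,\ \theta<\vartheta<\theta+\pi/2\}
$$

lies in the interior of $P$. Let $\tilde z=z+re^{i\vartheta}$ be one of its points.

Set $p(\theta')=p_j$ for $\theta_j<\theta'\le\theta_{j-1}$, with $\theta_{-1}=\infty$. The function $\operatorname{Im}[e^{-i\theta'}(\tilde z-p(\theta'))]$ is continuous in $\theta'$. It is positive as $\theta'\downarrow\theta$ and nonpositive at $\theta'=\vartheta$, so it vanishes at some $\theta'\in(\theta,\vartheta]$. All directions involved differ by less than $\pi/2$. Hence $\tilde z$ lies on the forward ray from $p(\theta')$ with angle $\theta'$.

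Put $\mathbf w(\theta)=(1+i\lambda)e^{(\lambda+i)\theta}$. The inequality $\cos v+\lambda\sin v\le e^{\lambda v}$ holds for $|v|\le\pi$. It says that $\mathbf w(\theta')\cdot e^{i\varphi}\le e^{\lambda\varphi}$ for $|\varphi-\theta'|\le\pi$, with equality at $\varphi=\theta'$. Integrating along $\gamma_q$ from $p(\theta')$ to $z$, we find

$$
\mathcal L(p(\theta'))+e^{\lambda\theta'}|\tilde z-p(\theta')|\le\mathcal L(z)+\mathbf w(\theta')\cdot(\tilde z-z)\le\mathcal L(z)+2e^{\lambda\theta}r<\mathcal L(q). \tag{28}
$$

The ray starts into the interior of $P$. Suppose it first meets $\partial P$ at a point $q'$, at or before $\tilde z$. Following $\gamma_q$ to $p(\theta')$ and then the ray gives a locally shortest path, which is therefore $\gamma_{q'}$. Then $q'>q$ by (O), and $\mathcal L(q')<\mathcal L(q)$ by (28). This contradicts minimality and proves the claim.

*Step 4: accessibility.* As the supporting pair moves along $\gamma_q$, the point $z+\frac14\hat\rho\,e^{i(\theta+\pi/4)}$ traces a continuous curve in $B(\mathbf x,2d)$. By Step 3, its distance from $\partial P$ is at least $\hat\rho/8$. By (27), its distance from any later vertex $p_j$ is at most $9\hat\rho/4$.

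To reach $p_j$, go straight from $\mathbf x$ to the start of this curve. Follow the curve until $z=p_j$, and finish along the bisector of the sector at $p_j$. This path satisfies the definition of accessibility. □

### 6.3. Computing the shape derivative of $\alpha$

Let $p$ be a vertex of $P_t$, lifted continuously, and regard $\alpha(p)$ as a function of $(\mathbf x,t)$. Let $\varpi_{\mathbf x}$ be the angular velocity of $R_{\mathbf x}$.

**Lemma 5.** *The function $\alpha(p)$ is locally Lipschitz, and almost everywhere*

$$
\big|(\partial_t+\mathbf u\cdot\nabla)\alpha(p)-\varpi_{\mathbf x}\big|\le\frac Cd\Big(|\ln\delta|^{1/2}e(\mathbf x)+|\mathbf u(\mathbf x)-R_{\mathbf x}(\mathbf x)|\Big). \tag{29}
$$

**Proof.** Let $q$ divide an edge in a fixed ratio. Locally, $\mathcal L(q)$ is a continuous selection from finitely many smooth expressions $\sum_j|p_{j+1}-p_j|e^{\lambda\theta_j}$. Each has derivative

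$$
\dot{\mathcal L}=\sum_{j=0}^{n-1}\mathbf w(\theta_j)\cdot(\dot p_{j+1}-\dot p_j). \tag{30}
$$

Where the expression changes, the lists of vertices differ only by corners with zero turning. Such corners do not affect (30). So $\mathcal L(q)$ is $C^1$ in $(\mathbf x,t)$, with bounds that are locally uniform in $q$. Hence $\alpha(p)$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\dot{\mathcal L}(q)/(\lambda\mathcal L(q))$ for any minimizer $q$.

Take $\dot p_0=\mathbf u(\mathbf x)$. Substituting the rigid velocity $R_{\mathbf x}$ in (30) gives $\lambda\varpi_{\mathbf x}\mathcal L$. Subtract this and sum by parts. Since the angles decrease, the coefficients of the vectors $\dot p_j-R_{\mathbf x}(p_j)$ have total size at most

$$
2|\mathbf w(\theta_0)|+\int_{-\infty}^{\theta_0}|\mathbf w'(\theta)|\,d\theta\le Ce^{\lambda\theta_0}\le C\mathcal L(q)/d .
$$

For $j\ge1$, Lemmas 3 and 4 bound these vectors by $C|\ln\delta|^{1/2}e(\mathbf x)$. This proves (29). □

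**Remark 1** (*Choice of weight*). With ordinary length, each turn of a spiraling wall would contribute equally to (30). The weight $e^{\lambda\theta}$ makes these contributions decay geometrically, like the tension in a rope around a capstan.

### 6.4. Flux estimate

**Proof of Theorem 3, concluded.** The vertices $z_0^-$ and $z_0^+$ split $\partial P_t$ into a left part and a right part. Choose a lift $p^-$ of $z_0^-$, and let $p^+$ be the next lift of $z_0^+$. The interval between them covers the right part. Define

$$
m(\mathbf x,t)=\frac{\alpha(p^+)-\alpha(p^-)}{2\pi}.
$$

This does not depend on the choice of $p^-$. It is locally Lipschitz and periodic in time.

By Lemma 4, $m=0$ if $B(\mathbf x,2d)$ misses the right part, and $m=1$ if it misses the left part. By (4), the derivatives of $m$ therefore vanish outside a window of at most $S+C$ periods.

Let $m_0(x)=\min(1,\max(0,x))$. Apply the Reynolds transport theorem to $m-m_0$, which has bounded support, and average in time. This gives

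$$
Q=\Big\langle\int\mathbf u\cdot\nabla m_0\Big\rangle=\Big\langle\int(\partial_t+\mathbf u\cdot\nabla)m\Big\rangle, \tag{31}
$$

where the integrals are over the infinite channel. The term $\varpi_{\mathbf x}$ cancels in the derivative of $m$. It remains to integrate the right side of (29) over one period.

Let $Z_k$ be the part of one period where $2^{-k-1}<d\le2^{-k}$. The walls have length $\ell$, so $|Z_k|\le C2^{-k}$. Fubini's theorem gives

$$
\|e\|_{L^2(Z_k)}\le C2^{-k}\|D(\mathbf u)\| .
$$

The function $\mathbf u(\mathbf x)-R_{\mathbf x}(\mathbf x)$ obeys the same bound. To see this, cover $Z_k$ with bounded overlap by discs $B$ of radius $2^{-k-3}$ centered in $Z_k$. For $\mathbf x\in B\cap Z_k$ we have $B\subset B(\mathbf x,d)$, so $|R_B(\mathbf x)-R_{\mathbf x}(\mathbf x)|\le Ce(\mathbf x)$. The difference $\mathbf u-R_B$ is controlled by (22).

By the Cauchy–Schwarz inequality, $Z_k$ contributes at most $C2^{-k/2}|\ln\delta|^{1/2}\|D(\mathbf u)\|$. These contributions are summable because $d\le C$. Inserting the sum in (31), we obtain

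$$
Q^2\le C(1+S)^2\,|\ln\delta|\,J .
$$

This is the lower bound in (6). □

**Remark 2** (*Sliding*). Condition (4) enters only through the length of the window in which $m$ varies. We do not claim the lower bound without it.

## 7. Conclusion

For thin inextensible walls in two dimensions, restricting to traveling waves raises the least power by a factor of at least order $|\ln\delta|$. For Taylor's sheet we have found the least power to leading order and shown that approaching it requires a single packet of stored length. For pumps with bounded sliding we have found its order at every fixed Reynolds number.

### 7.1. Remaining questions in 2D

The constant for the pump is open. It may be smaller than the upper bound in (6), since the dry exterior permits motions that are costly for a sheet.

Our results are asymptotic and the gain is logarithmic. We have not estimated the thickness at which a folded stroke first outperforms the best wave. Time-dependent versions of the methods in [1,4] could locate it, and could include the work of bending the wall or an imposed pressure rise.

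### 7.2. Three dimensions

The stroke applies unchanged to sheets and slots that bend in one direction. It does not apply directly to a circular tube, where axisymmetric folds stretch the circumference. There the comparison with traveling waves will depend on the elastic model of the wall.

## Appendix A. Proof of Lemma 2

Let $a^\pm_j(t)$ be the mean of $X^\pm(s,t)$ over $|s-jh|\le h/2$, and put

$$
z_j^\pm=a_j^\pm\pm i\,(a^\pm_{j+1}-a^\pm_{j-1}). \tag{32}
$$

The curvature is at most $1/\delta\le1/(100h)$. By Taylor's formula, $z_j^\pm$ is within $h/50$ of the point at distance $2h$ along the outward normal at $X^\pm(jh,t)$. Each edge vector is then within $h/10$ of $h\,\partial_sX^\pm(jh,t)$.

In tubular coordinates, each polygonal line is therefore a graph over its wall, at a height between $h$ and $3h$. By the thickness condition, the two lines are simple and disjoint. They bound $P_t$.

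Each disc $B_j=B(X^\pm(jh,t),20h)$ meets the walls in one nearly straight arc. After scaling by $h$, its fluid part is a Lipschitz domain with uniform constants. Korn's inequality there gives a rigid velocity $R_j$ satisfying the analogue of (22). Extend $\mathbf u-R_j$ to $B_j$ with the same scaled $H^1$ bound, and add $R_j$ back.

On the overlap of two such discs, the two extensions differ in $L^2$ by at most $Ch$ times the local norm of $D(\mathbf u)$. Glue them by a partition of unity with gradients $O(1/h)$. This gives the extension to $\Omega^*_t$, and bounded overlap gives the norm estimate.

Finally, by (32), $q$ is a complex linear combination of means of $X^\pm$ over arcs of length $h$ inside $B=B(q,6h)$. The coefficients are bounded and sum to one. The velocity $\dot q$ is the same combination of the means of $\mathbf u$. Rigid velocities are complex affine, so this combination applied to $R_B$ gives $R_B(q)$. The trace inequality and (22) bound the mean of $\mathbf u-R_B$ on each arc by $C\|D(\mathbf u)\|_{L^2(B)}$. This proves (23). □
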